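# On the Need for a Minimum Step Length in Asynchronous Parallel Pattern Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for asynchronous parallel pattern search restores the step length to at least a fixed $\Delta^{\min}>0$ after every success. We determine when this bound can be dropped for the version with instantaneous communication, contraction by one half, no expansion beyond what the bound requires, and independent random evaluation times between $\mu$ and $\eta$ time steps. The threshold is $\eta=3\mu$. If $\eta\le3\mu$, then without the bound the gradient tends to zero almost surely, for every continuously differentiable objective with a bounded level set. If $\eta>3\mu$ and every duration from $\mu$ to $\eta$ can occur, then coordinate search without the bound, from an explicit start, converges almost surely to a nonstationary point of a diagonal convex quadratic in three variables. In the latter case failure also occurs with probability close to one on an open set of convex quadratics, from open sets of starting points, when the initial step is small.

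**Keywords:** asynchronous parallel optimization, pattern search, step-length control, global convergence analysis, nonconvergence

## 1. Introduction.

Hough, Kolda, and Torczon [4] proposed asynchronous parallel pattern search (APPS) for the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

Each process searches along one direction and never waits for the others. A process that finds a better point broadcasts it together with a step length, and the others adopt both. Kolda and Torczon [7] proved that a subsequence of the iterates converges to a stationary point of (1.1).

Their proof needs a safeguard that is absent from synchronous pattern search [9]: after each success, the step length must be at least a constant $\Delta^{\min}>0$. Later manager–worker versions [3, 6] retain a minimum step. The safeguard is costly near a solution, where every success undoes the contractions that led to it. In [7, §8] it is described as a requirement of the analysis. We ask whether the algorithm itself requires it.

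We answer this question for APPS with instantaneous communication, contraction by one half, and no expansion beyond what the bound requires. Evaluation times are independent random integers between $\mu$ and $\eta$, with a fixed distribution for each process. We prove the following.

1. If $\eta\le3\mu$, the bound is unnecessary. With $\Delta^{\min}=0$, we have $\nabla f(x^t)\to0$ almost surely whenever $f$ is continuously differentiable with a bounded level set and the directions are rational and positively span $\mathbb R^n$ (Theorem 4.2). This is a limit along the whole sequence.

2. If $\eta>3\mu$ and every duration from $\mu$ to $\eta$ can occur, the bound is necessary. With $\Delta^{\min}=0$, coordinate search on $120x_1^2+x_2^2+x_3^2$, started at $(\frac13,\frac13,\frac13)$ with unit step, converges almost surely to a point other than the minimizer. If $\eta\ge10\mu$, the same holds for $\|x\|^2$ (Theorem 7.5).

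3. Under the timing assumptions of item 2, failure does not depend on special data. It occurs with probability close to one on an open set of convex quadratics, from open sets of starting points, when the initial step is small. On these problems a positive $\Delta^{\min}$ restores convergence, but the search takes at least of order $1/\Delta^{\min}$ time steps (Theorem 6.1).

The cause of failure is a process whose direction is nearly orthogonal to the gradient. It contracts, finds a tiny decrease, and passes its short step to everyone else. This is harmless as long as a longer step, still under evaluation, later overrides it. When $\eta>3\mu$, the short step can prevail, and it can do so often enough that the step lengths have a finite sum.

Nonconvergence examples are known for synchronous direct search methods; see McKinnon [8] and Audet [1]. The closest work in spirit is that of Huang and Zhang [5], who show that direct search with too few random directions fails with positive probability on convex functions. We borrow their device of confining the iterates by applying Markov's inequality to a random series of step lengths. In their setting the steps shrink because the poll misses the descent directions. Here the directions form a fixed positive spanning set, and only the timing is random. The lattice argument in §3 is adapted from [7, 9]. We know of no earlier result showing either that the bound in APPS is necessary or that it can be removed when evaluation times differ.

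In §2 we define the algorithm. In §3 we show that the search either drives the gradient to zero or converges to a nonstationary point, and in §4 we exclude the second outcome when $\eta\le3\mu$. In §5 we describe a sequence of evaluation times that halves the step length when $\eta>3\mu$. We use it in §6 and §7 to prove the two negative results.

**Standard notation.** We write $e_j$ for the coordinate vectors, $\partial_jf$ for the partial derivatives, and $1_A$ for the indicator of an event $A$.

## 2. APPS.

We use the global clock $t=0,1,2,\dots$ of [7]. Since communication is instantaneous, all processes hold the same best point $x^t$. We let $\Delta^t$ denote the step length that was broadcast with $x^t$, and $\Delta_i^t\le\Delta^t$ the current step length on process $i$. Initially $\Delta_i^0=\Delta^0>0$ for all $i$.

### 2.1. Assumptions.

The function $f$ is continuously differentiable on $\mathbb R^n$, and $\mathcal L(x^0)=\{x:f(x)\le f(x^0)\}$ is bounded. Process $i$ searches along $d_i\in\mathbb Q^n$, and $d_1,\dots,d_p$ positively span $\mathbb R^n$. The bound $\Delta^{\min}$ is either $0$ or $2^{-j}\Delta^0$ for an integer $j\ge0$.

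The evaluation times are mutually independent. Those on process $i$ have a law $\pi_i$ supported in $\{\mu,\dots,\eta\}$, where $\mu\ge1$. We let $\mathcal H_t$ denote the history through time step $t$, which records which evaluations have ended and when.

### 2.2. Successful and unsuccessful time steps.

A *trial* started by process $i$ at time $s$ has *base* $x^s$ and *step* $\sigma=\Delta_i^s$. Its *value* is $f(x^s+\sigma d_i)$, and its *gain* is $f(x^s)$ minus its value. It is *contracted* if $\sigma<\Delta^s$. Every process starts a trial at time $0$.

Time step $t$ is *successful* if some trial ending at $t$ has value less than $f(x^{t-1})$. One such trial of least value is then *accepted*, with ties broken by a fixed rule. Its trial point becomes $x^t$. If its step is $\sigma$, we set

$$\Delta^t=\Delta_1^t=\dots=\Delta_p^t=\max\{\sigma,\Delta^{\min}\}.\tag{2.1}$$

Otherwise $x^t=x^{t-1}$ and $\Delta^t=\Delta^{t-1}$. Each process whose trial ends at $t$ and has base $x^{t-1}$ then halves its step length, and the other step lengths are unchanged.

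In either case, each process whose trial ended at $t$ starts a new one at $t$. Trials are never interrupted.

For $\Delta^{\min}>0$, this is the method of [7] with zero communication delay, contraction parameter $\frac12$, and the smallest admissible expansion parameter.

### 2.3. The chain of a best point.

Following bases backward from $x^t$ to $x^0$ gives a chain of accepted trials, which we call the *links* of $x^t$. We use four consequences of the definitions.

- **(P1)** An accepted trial has positive gain. If any trial ends at $t$, then $f(x^t)$ is at most its value.
- **(P2)** If a trial started at $s$ is contracted, then an earlier trial of the same process, with the same base and step at most $\Delta^s$, had nonpositive gain.
- **(P3)** Consecutive links are accepted at least $\mu$ time steps apart, and at least $2\mu$ apart if the later one is contracted. The broadcast step length is nonincreasing along a chain and decreases only at contracted links.
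- **(P4)** For $u<s$, the difference $f(x^u)-f(x^s)$ is at most the total gain of the links of $x^s$ accepted in $(u,s]$.

Property (P4) holds because the base of the first such link was already known at time $u$, and so is no better than $x^u$.

## 3. The gradient goes to zero or the iterates converge.

A *regeneration time* is a time step at which every process starts a trial. Let $0=T_0<T_1<\cdots$ be these times, and call $[T_k,T_{k+1}]$ a *cycle*. Put

$$L_k=T_{k+1}-T_k,\qquad \hat x_k=x^{T_k},\qquad \delta_k=\Delta^{T_k}.$$

Every best point after $T_k$ descends from $\hat x_k$. Hence, for $t\ge T_k$,

$$\Delta^t\le\delta_k,\qquad \|x^t-\hat x_k\|\le(t-T_k)\,\delta_k\max_i\|d_i\|.\tag{3.1}$$

**Lemma 3.1.** *The $L_k$ are identically distributed with finite moments of all orders, and $L_k$ is independent of $\mathcal H_{T_k}$.*

*Proof.* The age of the current trial on process $i$ is a finite irreducible Markov chain, and these $p$ chains are independent. The product of their stationary laws is stationary for the joint chain and gives positive mass to the zero vector. That state is therefore recurrent, and its return time has an exponential tail. The strong Markov property gives the rest. ∎

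We write $\bar L=\mathbb E L_k$. Next we use the lattice structure of the iterates.

**Lemma 3.2.** *Let $\Delta^{\min}=0$. Almost surely,*

(a) $\max\{\|x^t-\hat x_k\|:T_k\le t\le T_{k+1}\}\to0$, *and*

(b) *either $\delta_k\to0$, or $x^t$ is eventually constant and equal to a stationary point.*

*Proof.* If $\delta_k\ge2^{-j}\Delta^0$, every link of $\hat x_k$ has a step that is an integer multiple of $2^{-j}\Delta^0$. Since the directions are rational, $\hat x_k$ then lies in a fixed set of at most $C2^{jn}$ lattice points of $\mathcal L(x^0)$, with $C$ independent of $j$.

Let $\rho_k=\max_i\Delta_i^{T_k}\le\delta_k$. This sequence is nonincreasing, and $\rho_k$ bounds the steps of all trials started from $T_k$ on. In a cycle without a success every process contracts. Thus $\rho_{k+1}=\rho_k$ implies $f(\hat x_{k+1})<f(\hat x_k)$, and at most $C2^{jn}$ indices $k$ have $\rho_k=2^{-j}\Delta^0$. It follows that $\sum_k\rho_k^{n+1}$ is bounded by a constant. By Lemma 3.1, $\mathbb E\sum_k(L_k\rho_k)^{n+1}<\infty$. So $L_k\rho_k\to0$, which gives (a).

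If $\delta_k\not\to0$, then $\hat x_k$ takes finitely many values, so there are finitely many successes. Every process then contracts forever at the final point $x^*$. This gives $\nabla f(x^*)^Td_i\ge0$ for all $i$, and hence $\nabla f(x^*)=0$. ∎

The following alternative holds for all $\mu$ and $\eta$.

**Lemma 3.3.** *Let $\Delta^{\min}=0$. Almost surely, either $\nabla f(x^t)\to0$ or $x^t$ converges to a nonstationary point.*

*Proof.* By Lemma 3.2 we may assume that $\delta_k\to0$. There is $c>0$ such that $\max_i(-v^Td_i)\ge c\|v\|$ for all $v$. Fix a rational $\varepsilon>0$. Let $a_k=\delta_k$ if $\|\nabla f(\hat x_k)\|\ge\varepsilon$, and $a_k=0$ otherwise.

Suppose $k$ is large and $a_k>0$. By uniform continuity of $\nabla f$ near $\mathcal L(x^0)$, some process gains at least $c\varepsilon\sigma/2$ from $\hat x_k$ with every step $\sigma\le\delta_k$. By (P2), its trial at $T_k$ has step $\delta_k$. By (P1),

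$$f(\hat x_{k+1})\le f(\hat x_k)-c\varepsilon a_k/2.$$

Thus $\sum a_k<\infty$. For each integer $M$, the sum of $L_ka_k$ over those $k$ with $a_0+\dots+a_k\le M$ has expectation at most $\bar LM$. Hence $\sum L_ka_k<\infty$ almost surely, for every rational $\varepsilon>0$.

Now suppose that $\{\hat x_k\}$ has a nonstationary accumulation point $x^*$. Choose $\varepsilon$ and a ball about $x^*$ on which $\|\nabla f\|\ge\varepsilon$. By (3.1), the moves from $\hat x_k$ to $\hat x_{k+1}$ that begin in this ball have finite total length. The sequence therefore eventually stays in the ball and converges to $x^*$. If there is no such accumulation point, then $\nabla f(\hat x_k)\to0$. Lemma 3.2(a) extends either conclusion to all time steps. ∎

## 4. The bound is unnecessary when $\eta\le3\mu$.

Consider a run with $\Delta^{\min}=0$ in which $x^t\to x^*$ and $\nabla f(x^*)\ne0$. By Lemma 3.2, $\delta_k\to0$. We derive a contradiction by showing that $\delta_k$ is eventually constant.

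Put $g_i=-\nabla f(x^*)^Td_i$, and call $i$ a *descent process* if $g_i>0$. There is at least one. Choose $\varepsilon>0$ so that $5\varepsilon$ is less than every positive $g_i$ and every nonzero $|g_i-g_j|$. Fix $k$ so large that, from every $x^t$ with $t\ge T_k$, every step $\sigma\le\delta_k$ along $d_i$ gains between $(g_i-\varepsilon)\sigma$ and $(g_i+\varepsilon)\sigma$. Restart the clock at $T_k$, and define the nondecreasing function

$$V(t)=\bigl(f(\hat x_k)-f(x^t)\bigr)/\delta_k.$$

Call a trial *full* if its step is $\delta_k$, and *short* otherwise. By (P2), no trial of a descent process is contracted. Such a process can still inherit a short step through (2.1). The next lemma shows that, when it does, a better trial is already under way.

**Lemma 4.1.** *Let $\eta\le3\mu$, and suppose that a descent process $i$ starts a short trial at time $s\ge0$. Then*

(a) *some trial that started before $s$ ends after $s$;*

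(b) $V(s+\mu)\ge V(s)+g_i-2\varepsilon$; *and*

(c) *the short trial is not accepted.*

*Proof.* We use induction on $s$. Since the trial is not contracted, $\Delta^s<\delta_k$, and so $s>0$. Let $u\ge0$ be the start of the previous trial of process $i$, so that $u+\mu\le s\le u+3\mu$. Then

$$V(s)-V(u)\ge g_i-2\varepsilon>3\varepsilon.\tag{4.1}$$

This follows from (P1) if the previous trial was full, and from (b) at time $u$ if it was short.

By (P3), at most three links of $x^s$ are accepted in $(u,s]$. A link not made by a descent process gains at most $\varepsilon\delta_k$. By (P4) and (4.1), one of these links is therefore made by a descent process $j$. Let $r\in(u,s]$ be its time of acceptance.

By (c) for earlier times, this link is full. Since $\Delta^s<\delta_k$, some later link is contracted. The acceptance times in $(u,s]$ span less than $3\mu$ time steps, so (P3) leaves room for no third link. Thus there are exactly two: the full link of process $j$, and a contracted link that gains at most $\varepsilon\delta_k$. Consequently,

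$$s\ge r+2\mu,\qquad V(s)\le V(r)+\varepsilon,\qquad V(s)-V(u)\le g_j+2\varepsilon.\tag{4.2}$$

Comparison with (4.1) gives $g_j\ge g_i-4\varepsilon$. By the choice of $\varepsilon$, we have $g_j\ge g_i$.

At time $r$, process $j$ starts another full trial. When that trial ends, $V$ is at least $V(r)+g_j-\varepsilon$, which exceeds $V(s)$ by (4.2). So it ends after $s$, which proves (a). It ends no later than $r+3\mu\le s+\mu$, so

$$V(s+\mu)\ge V(r)+g_j-\varepsilon\ge V(s)+g_i-2\varepsilon,$$

which proves (b).

Finally, the short trial ends at some $t\ge s+\mu$. If it were accepted, then $V(t)\le V(s)+(g_i+\varepsilon)/2$. This contradicts (b), because $g_i>5\varepsilon$. ∎

**Theorem 4.2.** *Under the assumptions of §2.1, let $\Delta^{\min}=0$ and $\eta\le3\mu$. Then $\nabla f(x^t)\to0$ almost surely.*

*Proof.* By Lemma 3.3, it suffices to exclude the run considered above. At a regeneration time, no earlier trial remains in progress. By Lemma 4.1(a), every descent process starts a full trial at every regeneration time after $T_k$. Hence $\delta_l=\delta_k$ for all $l\ge k$, contradicting $\delta_l\to0$. ∎

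No further condition on the laws $\pi_i$ is needed. In particular, the processes may run at different constant speeds.

## 5. A short step can take over when $\eta>3\mu$.

In §§5–7 we make the following assumption.

**(C)** We have $\eta>3\mu$, every $\pi_i$ gives positive probability to each of $\mu,\dots,\eta$, and the directions are $\pm e_1,\pm e_2,\pm e_3$ in $\mathbb R^3$.

Let $m\ge2$ be the integer for which $(m+1)\mu<\eta\le(m+2)\mu$.

A *schedule* begins at a regeneration time, relabeled as $0$, and ends at another. For each coordinate it lists the times at which the trials of both of its processes end. A *round* is the schedule in which all trials end at $\mu$. By (C), any sequence of schedules of bounded total length, with durations in $[\mu,\eta]$, has conditional probability bounded away from zero.

Name the coordinates $F,Y,Z$. In our applications, $f$ is nearly flat along $F$, steepest along $Y$, and somewhat less steep along $Z$. For $2\le\ell\le m$, put $t_0=2\ell\mu$ and define the schedule $S_\ell$ as follows.

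| Coordinate | Trials end at |
|---|---|
| $Z$ | $\mu,\ 2\mu,\ \dots,\ t_0,\ t_0+3\mu+1,\ t_0+6\mu$ |
| $Y$ | $(\ell+1)\mu-1,\ t_0+2\mu,\ t_0+3\mu,\ t_0+4\mu,\ t_0+5\mu,\ t_0+6\mu$ |
| $F$ | $\ell\mu,\ t_0,\ t_0+\mu,\ t_0+2\mu,\ t_0+4\mu,\ t_0+6\mu$ |

All durations lie between $\mu$ and $(\ell+1)\mu+1\le\eta$.

**Lemma 5.1.** *Let $S_\ell$ begin with broadcast step length $\delta>\Delta^{\min}$. Let $Y^+$ and $Z^+$ be processes of $Y$ and $Z$ whose opposite processes have negative gain throughout. Assume that the first trial of $Z^+$ is not contracted.*

(a) *Suppose that, for some $g>0$ and among trials starting before $t_0$, those of $Z^+$ gain at least $g$ times their step, and those of $Y$ and $F$ gain less than $\ell g\delta$. Then the trials accepted through time $t_0$ are the $2\ell$ trials of $Z^+$, each with step $\delta$. The trials of $Y$ in progress at $t_0$ are rejected.*

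(b) *Suppose also that, from $x^{t_0}$, neither process of $F$ has positive gain with step $\delta$, but one does with step $\delta/2$. Suppose that, for some $g'>0$ and among trials starting in $[t_0,t_0+6\mu)$, those of $Y^+$ gain at least $g'$ times their step, and those of $Z$ and $F$ gain less than $g'\delta$. Then the schedule ends with broadcast step length $\delta/2$. The final point is obtained from $x^{t_0}$ by one step along $F$ and four steps of $Y^+$, all of length $\delta/2$.*

*Proof.* (a) The first $\ell$ trials of $Z^+$ lower $f$ by at least $\ell g\delta$. This is more than the gain of the first trials of $F$ and $Y$, which end no earlier than $\ell\mu$. The second trials of $F$ and $Y$ have base $x^{\ell\mu}$, and they lose in the same way to the next $\ell$ trials of $Z^+$.

(b) The processes of $F$ contract at $t_0+\mu$, and one of them succeeds at $t_0+2\mu$. At that time $Y^+$ starts a trial with step $\delta/2$, which is accepted at $t_0+3\mu$.

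The next trial of $Y^+$ has value at most $f(x^{t_0+2\mu})-g'\delta$. This is lower than the values of the trials of $Z$ and $F$ ending in $(t_0+2\mu,t_0+4\mu]$, whose bases are no better than $x^{t_0+2\mu}$. It is therefore accepted at $t_0+4\mu$, even if a trial of $Z^+$ was accepted in between.

The last two trials of $Y^+$ together gain at least $g'\delta$. So they beat the last trials of $Z$ and $F$, which started no later than $t_0+4\mu$. ∎

Frequent halving makes the step lengths summable, in the following sense.

**Lemma 5.2.** *Let $N\ge1$ and $q>0$. Let $B_k\in\mathcal H_{T_k}$ be events on which $\mathbb P(\delta_{k+N}\le\delta_k/2\mid\mathcal H_{T_k})\ge q$. Then*

$$\mathbb E\sum_k\delta_k1_{B_k}\le2N\delta_0/q.$$

*Proof.* Since $\delta_k$ is nonincreasing, $\frac q2\,\mathbb E[\delta_k1_{B_k}]\le\mathbb E[\delta_k-\delta_{k+N}]$. Sum over $k$. ∎

## 6. The search stalls on an open set of problems.

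To use $S_2$ repeatedly, we must show that the iterates keep returning to points at which the first coordinate is nearly optimal. Weak coupling between the variables ensures this.

**Theorem 6.1.** *Assume (C). There is $\kappa>0$, depending only on the laws $\pi_i$, with the following property. Let $f$ be twice continuously differentiable. Let $\bar x$ be a point, with Hessian $H$, at which*

$$\partial_1f=0,\qquad|\partial_3f|<|\partial_2f|<2|\partial_3f|,\qquad0<|H_{12}|<\kappa H_{11},\qquad|H_{13}|<\kappa H_{11}.$$

*For every $\varepsilon>0$ there is $r>0$ such that, whenever $\|x^0-\bar x\|\le r$ and $\Delta^0\le r$,*

$$\mathbb P\bigl(\|x^t-\bar x\|\le\varepsilon+t\Delta^{\min}\text{ for all }t\bigr)\ge1-\varepsilon\tag{6.1}$$

*for every $\Delta^{\min}$ allowed in §2.1. If $\Delta^{\min}=0$, then $x^t$ converges to a nonstationary point with probability at least $1-\varepsilon$.*

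*Proof.* Take $(F,Y,Z)=(1,2,3)$. Let $R$ be the schedule in which

- the trials of $Z$ end at $\mu,2\mu,4\mu$;
- those of $F$ end at $2\mu,3\mu,4\mu$; and
- those of $Y$ end at $3\mu,4\mu$.

It consists of one cycle. Let $q_1$ be its probability, and put $\kappa=\min\{1/100,\ q_1/(8\bar L)\}$.

*Local estimates.* By reflecting coordinates, we may assume that $\partial_2f(\bar x)<0$, $\partial_3f(\bar x)<0$, and $H_{12}>0$. Let $Y^+$ and $Z^+$ search along $e_2$ and $e_3$. Put $h=\partial_1f/H_{11}$, and choose $g,g'$ with

$$g<|\partial_3f(\bar x)|<g'<|\partial_2f(\bar x)|<2g.$$

We may decrease $\varepsilon$ so that the following hold in the ball of radius $2\varepsilon$ about $\bar x$, for some $\kappa'>0$:

$$|\partial_1f|<g<-\partial_3f<g'<-\partial_2f<2g,$$

$$|\partial_1h-1|\le\kappa,\qquad\kappa'\le\partial_2h\le\kappa,\qquad|\partial_3h|\le\kappa.$$

In this ball, a step $\sigma$ along $\pm e_1$ has positive gain only if it is directed toward $h=0$ and $|h|>(1-\kappa)\sigma/2$ at its base. The step directed toward $h=0$ does have positive gain if $|h|>(1+\kappa)\sigma/2$. It follows that any link with step $\sigma$ increases $|h|$ by at most $2\kappa\sigma$.

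Let $\delta$ be the broadcast step length at the start of a schedule carried out in the ball. A round accepts the trial of $Y^+$ and raises $h$ by an amount between $\kappa'\delta$ and $\kappa\delta$.

Now suppose that $R$ begins with $|h|>\delta$. It accepts two trials of $Z^+$, then one of $F$ at $3\mu$, and then one of $Y^+$ at $4\mu$. Indeed, the first trial of $Y^+$ gains less than $2g\delta$, and the second gains more than $g'\delta$. So $R$ leaves the step length unchanged and moves $h$ toward zero, possibly past it, by an amount within $4\kappa\delta$ of $\delta$. In particular, $|h|$ falls by at least $\delta/2$.

*Halving the step.* Define the decreasing events

$$A_k=\Bigl\{\sum_{j<k}L_j\delta_j\le\varepsilon/2,\ \ \delta_k>\Delta^{\min}\Bigr\},$$

and let $B_k=A_k\cap\{|h(\hat x_k)|\le\delta_k\}$. Take $r\le\varepsilon/2$, so that $\|\hat x_k-\bar x\|\le\varepsilon$ on $A_k$. On $B_k$, with $\delta=\delta_k$, consider the following sequence of schedules.

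1. Use rounds until $\delta<h\le(1+\kappa)\delta$.
2. Use $R$, after which $|h|\le5\kappa\delta$.
3. Use rounds until $\frac38\delta\le h\le(\frac38+\kappa)\delta$.
4. Use $S_2$.

Its length is bounded independently of $r$, so it stays in the ball if $r$ is small. At time $t_0$ of $S_2$ we have $0.33\,\delta\le h\le0.43\,\delta$. Thus Lemma 5.1 applies, and the step length is halved. By Lemma 5.2,

$$\mathbb E\sum_k\delta_k1_{B_k}\le C\Delta^0,\tag{6.2}$$

where $C$ is independent of $r$ and $\Delta^{\min}$.

*Controlling $h$.* Let $W_k=|h(\hat x_k)|1_{A_k}$. Let $J_k=1$ if $|h(\hat x_k)|>\delta_k$ and cycle $k$ follows $R$, and let $J_k=0$ otherwise. Then

$$W_{k+1}\le W_k+(2\kappa L_k-J_k/2)\,\delta_k1_{A_k}.$$

On $A_{k+1}$ this follows from the local estimates. Off $A_{k+1}$, the left side is zero and the right side is nonnegative. Taking expectations and using $2\kappa\bar L\le q_1/4$, we obtain

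$$\mathbb EW_{k+1}\le\mathbb EW_k-\frac{q_1}4\,\mathbb E[\delta_k1_{A_k}]+\frac{q_1}2\,\mathbb E[\delta_k1_{B_k}].$$

Summing over $k$ and using (6.2) and Lemma 3.1 gives

$$\mathbb E\sum_kL_k\delta_k1_{A_k}\le\bar L\Bigl(\frac4{q_1}|h(x^0)|+2C\Delta^0\Bigr).$$

Since $h(\bar x)=0$, the right side is at most $\varepsilon^2/2$ for small $r$. By Markov's inequality, $\sum_kL_k\delta_k1_{A_k}\le\varepsilon/2$ with probability at least $1-\varepsilon$.

On this event, induction on $k$ shows that $A_k$ holds whenever $\delta_k>\Delta^{\min}$. By (3.1), these cycles move the best point by at most $\varepsilon/2$ in total. Any later cycles move it by at most $\Delta^{\min}$ per time step. This proves (6.1). If $\Delta^{\min}=0$, then $\sum L_k\delta_k<\infty$, so $x^t$ converges to a point of the ball, where $\nabla f\ne0$. ∎

For example, the theorem applies to $f(x)=\frac12x^THx$ at $\bar x=H^{-1}(0,3,2)^T$, for every positive definite $H$ satisfying the two conditions on its first row. These matrices form an open set whose closure contains the identity. For $\Delta^{\min}>0$ and small $\varepsilon$, (6.1) shows that, with probability at least $1-\varepsilon$, the search needs at least a constant times $1/\Delta^{\min}$ time steps to halve its distance to the minimizer.

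## 7. The search can fail with probability one.

We now fix $\Delta^{\min}=0$, $\Delta^0=1$, $x^0=(\frac13,\frac13,\frac13)$, and

$$f(x)=w_1x_1^2+w_2x_2^2+w_3x_3^2,\qquad w_2=w_3=1,\tag{7.1}$$

where either $w_1=120$, or $w_1=1$ and $\eta\ge10\mu$. Let $E$ be the event that $x^t\to0$. The argument has four steps.

1. At every best point, some coordinate is ready to produce a contracted success (Lemma 7.1).
2. If the other two coordinates have large slopes in a suitable ratio, the search fails with probability at least one half (Lemma 7.2).
3. That situation can be reached from any state in which no slope dominates too strongly (Lemma 7.3).
4. Such states occur infinitely often (Lemma 7.4).

We use Lévy's zero–one law [2], which states that $\mathbb P(G\mid\mathcal H_t)\to1_G$ almost surely for every event $G$ determined by the run. In particular, if $\limsup_t\mathbb P(G\mid\mathcal H_t)>0$ almost surely, then $\mathbb P(G)=1$.

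At time $t$, put $X_i=|x_i^t|/\Delta^t$ and call $s_i=w_iX_i$ the *slope* of coordinate $i$. The coordinate is *flat* if $X_i=\frac13$. Its *inward* process is the one directed toward $x_i=0$. An inward step $\sigma$ gains

$$\sigma\,(2w_i|x_i|-w_i\sigma),\tag{7.2}$$

and an outward step has negative gain.

**Lemma 7.1.** *At every time step, each $3X_i$ is an integer not divisible by $3$, and some coordinate is flat. An inward trial is contracted only if its coordinate is flat. Along a flat coordinate, the step $\Delta^t$ has negative gain, and the inward step $\Delta^t/2$ gains $w_i(\Delta^t)^2/12$.*

*Proof.* We use induction along chains. If $X_i\ge\frac23$, every inward step $\sigma\le\Delta^t$ has positive gain, so the inward process does not contract. Its success replaces $X_i$ by $|X_i-1|$ and leaves the other two values unchanged.

If $X_i=\frac13$, the stated gains follow from (7.2), and the inward process contracts at most once. Its success halves the step length, keeps $X_i=\frac13$, and doubles the other two values. ∎

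In particular, $x^t\ne0$ for all $t$, so $\delta_k\to0$ by Lemma 3.2. Also, when lengths are measured in units of $\delta_k$, a trial along a coordinate with $|x_i|\le\frac13$ gains at most $120/9<14$.

**Lemma 7.2.** *There is $K$ such that $\mathbb P(E\mid\mathcal H_{T_k})\le\frac12$ whenever two coordinates $Y,Z$ satisfy*

$$s_Z+K\le s_Y\le ms_Z-K\tag{7.3}$$

*at time $T_k$.*

*Proof.* Relabel this time as $T_0$, condition on its history, and scale so that $\delta_0=1$. Let

$$A_k=\Bigl\{\sum_{j<k}L_j\delta_j\le K/(480m)\Bigr\}.$$

On $A_k$, each $w_i|x_i|$ has changed by at most $K/(4m)$. Since $\delta_k\le1$, the inequalities (7.3) hold at $T_k$ with $K/2$ in place of $K$.

Put $C_1=240(2m+7)$ and take $K>mC_1$. On $A_k$ we have $s_Y>s_Z\ge K/(m-1)>C_1$, so the remaining coordinate $F$ is flat. Suppose that $S_m$ follows $T_k$, and measure lengths in units of $\delta_k$. Each coordinate moves by at most $2m+6$ during the schedule. By (7.2), the inward trials along $i\in\{Y,Z\}$ gain between $2s_i-C_1$ and $2s_i$ times their step. Trials along $F$ gain less than $14$. Lemma 5.1 therefore applies with $g=2s_Z-C_1$ and $g'=2s_Y-C_1$, and the step length is halved.

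By Lemmas 5.2 and 3.1, $\mathbb E\sum_kL_k\delta_k1_{A_k}$ is bounded independently of $K$. For large $K$, Markov's inequality shows that all the $A_k$ occur with probability at least $\frac12$. On that event, coordinate $Y$ stays away from zero. ∎

Call a regeneration time *$C$-balanced* if its largest slope is at most $m$ times its second largest slope, plus $C$.

**Lemma 7.3.** *For every $C>0$ there is $c>0$ such that $\mathbb P(E\mid\mathcal H_{T_k})\le1-c$ whenever $T_k$ is $C$-balanced.*

*Proof.* It suffices to reach (7.3) by schedules whose total length is bounded in terms of $C$ and $K$. Let $Y$ and $Z$ have the largest and second largest slopes.

A *sprint* on coordinate $i$ is the schedule in which its trials end at $\mu$ and $2\mu$, and all others end at $2\mu$. Suppose that $s_i>\frac12\max_js_j+120$. In units of the current step length, the two inward trials together gain $4s_i-4w_i>2\max_js_j$. So the sprint lowers $X_i$ by $2$ and changes nothing else.

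*Case 1: $s_Z\ge M$, where $M$ is large in terms of $C$ and $K$.* If $s_Y<s_Z+K$, sprint on $Z$ until the left inequality in (7.3) holds. If $s_Y>ms_Z-K$, sprint on $Y$ until the right inequality holds. Each sprint lowers a slope by between $2$ and $240$, so the number of sprints is bounded. For large $M$, the sprint condition holds throughout, and the other inequality in (7.3) holds at the end.

*Case 2: $s_Z<M$.* The vector $(X_1,X_2,X_3)$ now belongs to a finite set. Call a regeneration time *fresh* if no trial starting then is contracted. By Lemma 7.1, one of the next two rounds has a success, and so ends at a fresh time. From a fresh time, a round lowers some $X_i$ and ends at a fresh time, unless all coordinates are flat. A bounded number of rounds therefore leads to a fresh time with state $(\frac13,\frac13,\frac13)$.

Suppose that $w_1=120$. From a fresh state $(\frac13,X,X)$ with $X\le\frac{16}3$, a sprint on coordinate $1$ gives a contraction followed by a gain of $10$. The other trials gain at most $2X-1<10$. The result is the fresh state $(\frac13,2X,2X)$, and five such sprints lead to $(\frac13,\frac{32}3,\frac{32}3)$.

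If $w_1=1$ and $\eta\ge10\mu$, we reach the same state by letting the trials of coordinate $1$ end at $\mu,2\mu,\dots,10\mu$. The other trials, which have negative gain, end at $10\mu$.

From a state $(\frac13,X,X)$ with $X\ge\frac{32}3$, use $S_2$ with $(F,Y,Z)=(1,2,3)$ and $g=g'=2X-7>14$. We verify the hypotheses of Lemma 5.1, in units of the initial step length.

- Trials of $Z^+$ starting before $t_0$ have bases with $|x_3|\ge X-3$, and so gain at least $g$ times their step. Trials of $Y$ gain less than $2X<2g$.
- Trials of $Y^+$ starting from $t_0$ on have bases with $|x_2|\ge X-3$, and so gain at least $g'$ times their step. By part (a), trials of $Z$ starting from $t_0$ on have bases with $|x_3|\le X-4$, and so gain less than $g'$.
- Trials of $F$ gain less than $14$.

The schedule ends in the fresh state $(\frac13,2X-4,2X-8)$. Four rounds then give $(\frac13,2X-8,2X-8)$. Thus $X-8$ has doubled, and a bounded number of repetitions brings us to Case 1. ∎

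It remains to show that balanced times recur. The idea is that a dominant coordinate prevents the step length from decreasing.

**Lemma 7.4.** *There is $C$ such that, almost surely, infinitely many regeneration times are $C$-balanced.*

*Proof.* Put $N=m+3$ and $C_0=120(N+2)$. Since $\delta_k\to0$, infinitely many cycles have $\delta_{k+1}<\delta_k$. Consider one for which $T_k$ is not $C_0$-balanced, and scale so that $\delta_k=1$. At $T_k$, let $Y$ have the largest slope, let $P$ be its inward process, let $F$ be flat, and let $Z$ be the remaining coordinate. Define

$$\alpha(x)=w_Y|x_Y|,\qquad\beta(x)=\max\{w_Z|x_Z|,\ w_F|x_F|\}.$$

Let $b(t)$ be the maximum of $\beta$ over $x^t$ and the bases of the trials in progress just after time step $t$. Every accepted trial reduces some $|x_i|$, so $b$ is nonincreasing.

Call a start time $u\ge T_k$ of process $P$ *safe* if

$$\Delta^u=1\quad\text{and}\quad\alpha(x^u)>m\,b(u)+C_0.$$

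The time $T_k$ is safe, and $T_{k+1}$ is not.

*Step 1. If all start times of $P$ in $[T_k,u]$ are safe and $u'$ is the next one, then $\Delta^{u'}=1$.*

Through time $u'$, the coordinate $x_Y$ keeps its sign and is changed only by $P$. The trial started by $P$ at $u$ has step $1$ and gains more than $2m\,b(u)+14$. If it is accepted, we are done.

Otherwise, by (P1) and (P4), the links of $x^{u'}$ accepted in $(u,u']$ gain more than $2m\,b(u)+14$ in total. None is along $Y$, so a link with step $\sigma$ gains at most $2\sigma b(u)$. By (P3), there are at most $m+2$ links. Suppose that $\Delta^{u'}<1$.

If every link has step at most $\frac12$, the total gain is at most $(m+2)b(u)\le2m\,b(u)$. If not, the first link has step $1$ and a later link is contracted. By (P3) there are then at most $m+1$ links, and by Lemma 7.1 the contracted one gains less than $14$. The total is less than $2m\,b(u)+14$. Both cases give a contradiction.

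*Step 2. The first unsafe start time is nearly balanced.*

Let $u$ be that time, and write $b=b(u)$. By Step 1, $\Delta^u=1$, so

$$\alpha(x^u)\le mb+C_0.\tag{7.4}$$

For $T_k\le t\le u$, the coordinate $x_Y^t$ is that of $\hat x_k$ or of a trial point generated by $P$ at a safe time. Hence

$$\alpha(x^t)\ge mb+C_0-120\qquad(T_k\le t\le u).\tag{7.5}$$

We claim that $b\le\beta(x^u)+O(1)$, where implied constants depend only on $m$. This is clear if $b\le40$. Otherwise, since $w_F|x_F|\le40$ throughout the cycle, $b=w_Z|x_Z^v|$ for some $v\ge T_k$ in $(u-\eta,u]$.

By (P4), $f(x^v)-f(x^u)$ is at most the total gain of at most $m+2$ final links of $x^u$. Their bases lie within distance $m+2$ of $x^u$. So (7.2) and (7.4) give $f(x^v)-f(x^u)=O(b)$. On the other hand,

$$f(x^v)-f(x^u)\ge\frac{\alpha(x^v)^2-\alpha(x^u)^2}{w_Y}+\frac{b^2-\beta(x^u)^2}{w_Z}-14.$$

By (7.4) and (7.5), $\alpha(x^v)\ge\alpha(x^u)-120$, so the first term is at least $-O(b)$. Therefore $b^2-\beta(x^u)^2=O(b)$, which proves the claim. With (7.4), we obtain a constant $C\ge C_0$ such that

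$$\alpha(x^u)\le m\,\beta(x^u)+C.\tag{7.6}$$

*Step 3. A balanced regeneration follows with probability bounded away from zero.*

The properties of $u$ just established are determined by $\mathcal H_u$. Consider the event that the next $N$ trials of $P$ each last $\mu$, and that every other process ends a trial at $u+N\mu$. Trials in progress at $u$ end by $u+(N-1)\mu$, and every integer that is at least $\mu$ is a sum of admissible durations. So this event has conditional probability at least a constant $c_1>0$.

On this event, (7.5) and the choice of $C_0$ show that each of the $N$ trials of $P$ gains more than $2b$. Any competing trial gains at most $2b$. Since it lasts at least $\mu$, it starts no later than the trial of $P$ during which it ends, and so has a base that is no better. Hence exactly the trials of $P$ are accepted.

At time $u+N\mu$, the step length is $1$, the value of $\beta$ is unchanged, and $\alpha$ is smaller but still exceeds $\beta$. By (7.6), this regeneration time is $C$-balanced.

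Finally, let $G_j$ be the event that some regeneration time after $j$ is $C$-balanced. Every cycle after $j$ in which the step length decreases contains a time $t$ with $\mathbb P(G_j\mid\mathcal H_t)\ge c_1$: either its initial time or the time $u$ above. Lévy's law gives $\mathbb P(G_j)=1$ for all $j$. ∎

**Theorem 7.5.** *Assume (C), and let $\Delta^{\min}=0$, $\Delta^0=1$, and $x^0=(\frac13,\frac13,\frac13)$. On*

$$f(x)=120x_1^2+x_2^2+x_3^2,$$

*the iterates converge almost surely to a nonstationary point. If $\eta\ge10\mu$, the same is true on $f(x)=\|x\|^2$.*

*Proof.* By Lemmas 7.3 and 7.4, almost surely $\mathbb P(E\mid\mathcal H_t)\le1-c$ for infinitely many $t$. Lévy's law gives $\mathbb P(E)=0$. Since $\nabla f(x^t)\to0$ only on $E$, the conclusion follows from Lemma 3.3. ∎

## 8. Conclusions.

Theorems 4.2 and 7.5 locate the threshold exactly. For given $\mu$ and $\eta$, the method of §2 with $\Delta^{\min}=0$ drives the gradient to zero almost surely, for all problems and timing laws allowed in §2.1, if and only if $\eta\le3\mu$. Above the threshold, the lower bound of Kolda and Torczon prevents an actual failure of the algorithm, one that occurs under ordinary random timing.

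The results also bear on the choice of a small positive bound. For a fixed sequence of evaluation times, the runs with and without the bound agree until a step shorter than $\Delta^{\min}$ is accepted. Thus, when $\eta\le3\mu$, the time needed to reach a given gradient tolerance is almost surely the same for all sufficiently small $\Delta^{\min}$. Under (C), Theorem 6.1 shows that this time can grow at least like $1/\Delta^{\min}$.

We have not treated communication delays, other contraction parameters, or expansion after a success. The proof of Lemma 4.1 uses the fact that a broadcast is received at once, and the negative results use the fact that a step length, once lost at a regeneration time, is never regained. Whether some expansion rule can replace the lower bound for all ratios $\eta/\mu$ is a natural next question.
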